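# Synthesis of Arithmetic Expressions of Unbounded Size over a Bounded Integer Domain

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study inductive synthesis of expressions built from addition, subtraction, multiplication, exact division and exact square root, when all intermediate values must be integers in $[-N,N]$. The search graph has a node for every vector of values that an expression takes on the examples. The known bounds on its size are exponential in the number of examples or in the size of the expressions. We show that the domain alone restricts the graph. For a fixed number $k$ of variables and a fixed limit on the number of square roots, the largest possible number of nodes is $\exp((\log N)^{k+1+o(1)})$, with no limit on the number of examples or on the other operations. This gives a synthesis algorithm whose setup time is quasi-polynomial in $N$ and linear in the number of examples. Without square roots, $(\log N)^{k+o(1)}$ suitably chosen examples determine all the others, wherever the synthesized expression is defined. With unrestricted square roots the graph can have exponential size.

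## 1 Introduction

A standard way to synthesize an expression from input/output examples is to identify all expressions that have the same values on the given inputs. Bārzdiņš, Bārzdiņš, Apsītis and Sarkans [1] developed this method for a finite partial algebra $\mathcal K$. For a set $Q$ of examples they work in a direct power of $\mathcal K$, which costs setup time $O(|\mathcal K|^{|Q|})$. The same identification underlies later synthesis by observational equivalence and by tree automata [9, 12].

In the experiments of [1] only the reachable part of the graph was built, and the search was restricted in two ways. The weight and depth of the expression were bounded, and all values had to lie in an interval such as $[-16,25]$. In this way the formula

$$x=\frac{\sqrt{b^2-4c}-b}{2}$$

was found. The authors observed that the size of the graph depends on the examples in an unexpected manner, and they considered theoretical estimates of it to be difficult.

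A bound on the weight is a form of Occam's razor, and its effect is well understood [2]. The interval looks like a mere device for keeping the algebra finite. We ask what it achieves by itself: *how large can the graph grow if the values are bounded, but the expressions and the set of examples are not?*

One might expect that long expressions can interpolate any table of small numbers. We prove that they cannot, unless they use many square roots. Fix the number $k$ of variables, let the domain be $[-N,N]$, and put

$$\Lambda=(\log N)^k(\log\log N)^{5k}.$$

- For expressions without square roots, at most $O(\Lambda)$ examples in any sequence can fail to be determined by the preceding ones (Theorem 1).
- With a fixed limit on the number of square roots, the graph has $\exp(O(\Lambda\log N))$ nodes for every set of examples (Theorem 7). Bounds on synthesis time and on generalization follow (Theorems 8 and 9).
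- The first two estimates are optimal up to the powers of $\log\log N$ in $\Lambda$. The limit on square roots cannot be removed (Theorem 10).

For the reachable graph, the earlier estimates known to us are $(2N+1)^{|Q|}$ and the number of expressions within the weight bound. In our setting they give only $\exp(O(N^k\log N))$. Bounds on the VC dimension of arithmetic programs, such as [7], grow with the number of operations.

The closest mathematical work concerns polynomials. Our starting point is the counting in Gallagher's larger sieve [6]. Walsh [11] combines it with Siegel's lemma, using the principle that a small polynomial which vanishes on a set must vanish at the points congruent to that set modulo many primes. Cohen, Shpilka and Tal [5] study the degrees of univariate polynomials with small integer values, and the determinant method [4] counts integer points on a curve of given degree.

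The difficulty here is that division destroys congruences, and neither the number of divisions nor the degree is bounded. To overcome it we use two further ideas from elsewhere: recursive splitting along sparse cuts, as in [8], and the representation of a function as a difference of two random ones, as in self-correction [3].

## 2 Definitions and notations

Let $\mathcal D=\{-N,\dots,N\}$, where $N$ is sufficiently large. The signature consists of $+,-,*,/,\sqrt{\ }$ and a fixed finite set of integer constants containing $1$. An operation is defined on $\mathcal D$ when its exact result is an integer in $\mathcal D$. Thus division requires a nonzero divisor and leaves no remainder, and $\sqrt{\ }$ is the nonnegative root of a perfect square. Every constant in $\mathcal D$ can be built from $1$ without leaving $\mathcal D$.

Terms use the variables $x_1,\dots,x_k$. A term is *computable* on $A\subseteq\mathcal D^k$ if all its operations are defined at every point of $A$. Its *vector* on $A$ is then the function $A\to\mathcal D$ that it computes. A term *satisfies* an example $(a,b)\in\mathcal D^k\times\mathcal D$ if it is computable at $a$ and has value $b$ there.

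Let $V_d(N)$ be the maximum, over all $A\subseteq\mathcal D^k$, of the number of vectors on $A$ of terms with at most $d$ occurrences of $\sqrt{\ }$. It counts the domain nodes of the graph of [1] that such terms can reach when there is no weight limit.

Let $Y$ be a list of functions $\mathcal D^k\to\mathcal D$. A *$Y$-term on $A$* is a term computable on $A$ in which every subterm of the form $\sqrt f$ agrees on $A$ with a member of $Y$. For empty $Y$ these terms are *root-free*.

A sequence $a_1,\dots,a_s\in\mathcal D^k$ is a *$Y$-chain* if for every $i$ there are two $Y$-terms $t_i,t_i'$ on $\{a_1,\dots,a_i\}$ that agree at $a_1,\dots,a_{i-1}$ and differ at $a_i$. They need not be computable at later points. The points of a chain are distinct, and a subsequence of a chain is a chain. The greatest length of a chain is a version of the eluder dimension [10] for partial functions.

**Example.** Let $k=1$ and let $Y$ be empty. The sequence $0,1,2$ is a chain: compare the terms $1$, $x$ and $x(x-1)/2$ with $0$. The last term also shows the effect of division. Its values at $0$ and $2$ are not congruent modulo $2$.

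The *mass* of a set of primes is the sum of their logarithms. The primes dividing a nonzero integer $x$ have mass at most $\log|x|$. Constants in $O(\cdot)$ may depend on $k$ and $d$.

## 3 Length of chains

**Theorem 1.** *Let $k\ge1$ and $d\ge0$ be fixed. For every list $Y$ of at most $d$ functions, every $Y$-chain has length $O(\Lambda)$.*

*Proof.* Let $A$ be a $Y$-chain of length $s$. We may assume that $s\ge 2^{d+k+1}$. Put

$$P=(s/2^{d+1})^{1/k},\qquad \vartheta=\sum_{p\le P}\log p .$$

Throughout the proof, $p$ denotes a prime not exceeding $P$.

The *$p$-type* of a point $a$ consists of its coordinates modulo $p$ and one bit for each $y\in Y$. The bit tells whether the least nonnegative residue of $y(a)$ modulo $p$ exceeds $p/2$. There are at most $2^dp^k\le s/2$ types. Define the *excess* of $B\subseteq A$ by

$$X(B)=\sum_p\bigl(|B|-\text{number of $p$-types in }B\bigr)\log p .$$

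Then

$$X(A)\ge s\vartheta/2. \tag{1}$$

If there were no roots and no divisions, the proof would end here. The nonzero number $t_i(a_i)-t_i'(a_i)$ would be divisible by every $p$ for which $a_i$ has the type of an earlier point. This would give $X(A)\le s\log 2N$, and so $P=O(\log N)$. In general we have only the following fact about a single operation.

**Lemma 2.** *Let $a,b$ have the same $p$-type, and let $u$ be a $Y$-term on $\{a,b\}$. Suppose that every proper subterm of $u$ has congruent values modulo $p$ at $a$ and $b$, but $u$ does not. Then $u$ has the form $f/g$, and $p$ divides $g(a)$.*

*Proof.* The term $u$ cannot be a variable, a constant, a sum, a difference or a product. If $u=\sqrt f$, then $u(a)\equiv\pm u(b)$, and the corresponding bit of the type forces $u(a)\equiv u(b)$. Hence $u=f/g$, and

$$u(a)g(a)=f(a)\equiv f(b)=u(b)g(b)\equiv u(b)g(a).$$

Since $u(a)\not\equiv u(b)$, the prime $p$ divides $g(a)$. □

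We fix the parameters

$$m=\lceil\log_2s\rceil+1,\qquad M=s^3N,\qquad H=2(2M)^m,\qquad \eta=\frac1{24m^2}.$$

The main step is the next lemma, which is proved in Sections 3.1 and 3.2.

**Lemma 3.** *Every $B\subseteq A$ with $n=|B|\ge2$ has a partition into parts $B_i$ of size at most $n/2$ such that*

$$X(B)\le\sum_iX(B_i)+n\Bigl(528\,m^3\log H+\frac{\vartheta}{4m}\Bigr).$$

We will remove the parts one after another. For disjoint sets $S,S'$ we have

$$X(S\cup S')=X(S)+X(S')+\sum_p(\text{number of $p$-types occurring in both sets})\log p .$$

The last sum is the *cost* of separating $S$ from $S'$. It is enough to bound the total cost of the removals.

### 3.1 The splitting procedure

Rename the points of $B$, in their order in the chain, as $a_1,\dots,a_n$, with terms $t_i,t_i'$. List the subterms of $t_n,t_n'$, then those of $t_{n-1},t_{n-1}'$, and so on, placing each subterm after its own subterms. Denote the list by $u_1,u_2,\dots$ and call its indices *times*.

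If $u_\tau$ comes from $t_i$ or $t_i'$, we say that $\tau$ has *level* $i$. We regard $u_\tau$ as a function on $B$, with its true values at $a_1,\dots,a_i$ and value $0$ at the other points.

A *link* is a triple $(a,b,p)$ in which $a,b\in B$ have the same $p$-type. It *breaks* at the first time $\tau$, if there is one, for which $u_\tau(a)\not\equiv u_\tau(b)\pmod p$. For $a\in C\subseteq B$, let $\beta(a,C,\sigma,\tau)$ be the mass of the primes $p$ for which some link $(a,b,p)$ with $b\in C$ breaks at a time in $(\sigma,\tau]$. If $\tau$ has level $i$ and $a\in C\subseteq\{a_1,\dots,a_i\}$, then Lemma 2 gives

$$\beta(a,C,\tau-1,\tau)\le\log N. \tag{2}$$

Let $R_\tau$ be the ring of integer functions on $B$ generated by $1,u_1,\dots,u_\tau$. If a link $(a,b,p)$ has not broken by time $\tau$, then $F(a)\equiv F(b)\pmod p$ for all $F\in R_\tau$. We call $F$ *small* if $|F|\le H^5$ on $B$.

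A time is *critical* if some link breaks at it. There are at most $s^3$ links, and hence at most $s^3$ critical times. A *$\tau$-sum* is the sum of the functions $u_\rho$ over some set of critical times $\rho\le\tau$. Such sums, and differences of two of them, are bounded by $M$ in absolute value.

A *test polynomial* is a multilinear polynomial with integer coefficients of absolute value at most $H$. If it has at most $m$ variables and sums are substituted for them, its values are bounded by

$$2^mHM^m=H^2/2. \tag{3}$$

A tuple of sums $v=(v_1,\dots,v_j)$ is *free on $C$* if there is no nonzero test polynomial $q$ for which $q(v)$ vanishes everywhere on $C$.

**Lemma 4.** *No tuple of $m$ sums is free on a subset of $B$.*

*Proof.* There are $(H+1)^{2^m}\ge(H+1)^{2s}$ test polynomials in $m$ variables with nonnegative coefficients. By (3) they give at most $(H^2+1)^s$ functions on $B$. Two of them therefore give the same function, and their difference is a nonzero test polynomial. □

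The procedure maintains a set $C$, times $\sigma\le\tau$ and a tuple $v$. Initially $C=B$, $\sigma=\tau=0$ and $v$ is empty. While $|C|>n/2$, it applies the **first** applicable rule in the following list.

1. *Cut.* If some small $F\in R_\tau$ has a zero set $S$ in $C$ with $\eta n\le|S|<|C|$, remove from $C$ the smaller of $S$ and $C\setminus S$ (either one in case of a tie).
2. *Extend.* If there is a $\tau$-sum $z$ such that $(v,z)$ is free on $C$, append $z$ to $v$ and set $\sigma=\tau$.
3. *Drop.* If some $a\in C$ has $\beta(a,C,\sigma,\tau)>16\log H$, remove $a$ from $C$.
4. *Advance.* Increase $\tau$ by one.

The removed sets and the final set $C$ form the partition. All its parts have size at most $n/2$. The applications of Extend divide the run into *phases*. By Lemma 4 there are at most $m$ phases.

### 3.2 Cost of the splitting

**Lemma 5.** *The procedure stops, and the total cost of its cuts is at most $22\,nm\log H/\eta$.*

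*Proof.* First we show that $C\subseteq\{a_1,\dots,a_i\}$ whenever $\tau$ has level $i$. This holds for $i=n$. Suppose that $\tau$ is the last time of level $i$ and that $a_i\in C$. The function $t_i-t_i'$ belongs to $R_\tau$ and is small. Its zero set in $C$ is $C\setminus\{a_i\}$, which has at least $|C|/2\ge\eta n$ elements. So Cut is applicable, and Advance is not used while $a_i\in C$.

Since $|C|>n/2\ge1$ during the run, level $1$ is never reached. Thus Advance is used finitely often, and so are the other rules.

Next, at every moment each $a\in C$ satisfies

$$\beta(a,C,\sigma,\tau)\le17\log H.$$

Indeed, this quantity is zero at the start of a phase and cannot grow when $C$ shrinks. Advance is used only when it is at most $16\log H$, and by (2) one advance adds at most $\log N$. Summing over the phases, we obtain

$$\beta(a,C,0,\tau)\le17m\log H. \tag{4}$$

Consider a cut made by $F$. For every $p$-type common to $S$ and $C\setminus S$, choose a link $(a,b,p)$ of this type with $a\in C\setminus S$ and $b\in S$. For fixed $p$, different types give different points $a$. Either the link has broken by time $\tau$, or $p$ divides the nonzero number $F(a)$. By (4), the primes assigned to one point $a$ have mass at most

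$$17m\log H+5\log H\le22m\log H.$$

So the cut costs at most $22m\,|C\setminus S|\log H$. Since $|S|\ge\eta n$, the removed set has at least $\eta|C\setminus S|$ elements. The removed sets are disjoint, and the bound follows. □

**Lemma 6.** *Fewer than $6\eta n$ points are dropped in each phase.*

*Proof.* The tuple $v$ and the time $\sigma$ are constant during the phase. Let $C_0$ be the set at its start. For every nonzero test polynomial $q$,

$$q(v)\text{ has fewer than }\eta n\text{ zeros in }C_0. \tag{5}$$

In the first phase this holds because $q$ is a nonzero constant. A later phase starts with Extend, so Cut is not applicable at that moment. The function $q(v)\in R_\sigma$ is small by (3), and it does not vanish on all of $C_0$ because $v$ is free. This gives (5).

Suppose that the phase contains a drop, and let $C^*,\tau^*$ be the set and the time just before its last drop. At that moment Extend is not applicable. Hence for every set $Z$ of critical times not exceeding $\tau^*$, with sum $z$, we can fix test polynomials $q_Z,r_Z$, not both zero, such that

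$$q_Z(v)\,z=r_Z(v)\quad\text{on }C^*. \tag{6}$$

Since $|C^*|>n/2\ge\eta n$, statement (5) shows that $q_Z$ is a nonzero polynomial.

Let $a$ be any point dropped in the phase. We claim that for a uniformly random $Z$,

$$\Pr[\,q_Z(v)\text{ vanishes at }a\,]\ge1/6. \tag{7}$$

Let $C,\tau$ be the set and the time just before $a$ is dropped. Then $C^*\subseteq C$ and $\sigma\le\tau\le\tau^*$. There is a set $\Pi$ of primes, of mass greater than $16\log H$, such that for each $p\in\Pi$ some link $(a,b_p,p)$ with $b_p\in C$ breaks in $(\sigma,\tau]$.

Choose $Z$ uniformly. Obtain $Z'$ from it by choosing anew, independently and uniformly, the membership of each critical time not exceeding $\tau$. Then $Z'$ is also uniform. The sums $z,z'$ have the same summands after time $\tau$, so their difference $w=z'-z$ belongs to $R_\tau$.

Write $q,r,q',r'$ for the functions $q_Z(v),r_Z(v),q_{Z'}(v),r_{Z'}(v)$. They belong to $R_\sigma$. Consider

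$$F=qq'w-qr'+q'r\in R_\tau .$$

By (3) we have $|F|\le(M+2)H^4/4\le H^5$. By (6), $F$ vanishes on $C^*$, which has at least $\eta n$ elements. Cut was not applicable when $a$ was dropped, so $F$ vanishes on the whole of $C$.

In particular, $F(a)=F(b_p)=0$ for $p\in\Pi$. The link $(a,b_p,p)$ had not broken by time $\sigma$, so each of $q,r,q',r'$ has congruent values at $a$ and $b_p$. Therefore

$$q(a)q'(a)\bigl(w(a)-w(b_p)\bigr)\equiv0\pmod p\qquad(p\in\Pi). \tag{8}$$

Let $\rho$ be the time at which this link breaks. Fix all random choices except the membership of $\rho$ in $Z'$. The two remaining choices give different residues of $w(a)-w(b_p)$. Thus $w(a)\not\equiv w(b_p)\pmod p$ with probability at least $1/2$.

The primes for which this happens carry, in expectation, at least half of the mass of $\Pi$. Hence with probability at least $1/3$ they carry at least a quarter of it, which is more than $4\log H$. By (8) all these primes divide $q(a)q'(a)$. This number has absolute value less than $H^4$, so it is then zero. Since $Z$ and $Z'$ have the same distribution, (7) follows.

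By (7), the expected number of zeros of $q_Z(v)$ in $C_0$ is at least one sixth of the number of points dropped in the phase. By (5) it is less than $\eta n$. □

A drop costs at most $\vartheta$. By Lemmas 5 and 6, the total cost of the procedure is at most

$$\frac{22\,nm\log H}{\eta}+6\eta nm\vartheta=n\Bigl(528\,m^3\log H+\frac{\vartheta}{4m}\Bigr).$$

This proves Lemma 3.

We now finish the proof of Theorem 1. Apply Lemma 3 to $A$, then to its parts, and so on. After at most $m$ rounds all parts are single points, whose excess is zero. Hence

$$X(A)\le s\,(528\,m^4\log H+\vartheta/4).$$

Together with (1), this gives $\vartheta\le2112\,m^4\log H$.

By Chebyshev's estimate, $\vartheta\ge cP$ for $P\ge2$, with an absolute constant $c>0$. Also $s\le(2N+1)^k$, so $\log H=O(m\log N)$. Therefore

$$s^{1/k}=O\bigl((\log s)^5\log N\bigr).$$

It follows first that $\log s=O(\log\log N)$, and then that $s=O(\Lambda)$. □

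## 4 Synthesis from any number of examples

**Theorem 7.** *For fixed $k$ and $d$, $\ \log V_d(N)=O(\Lambda\log N)$.*

*Proof.* Fix $A$ and a list $Y$ of at most $d$ functions. Take a longest $Y$-chain in $A$. Two $Y$-terms on $A$ that agree on this chain agree on all of $A$, since a point of disagreement would extend the chain. By Theorem 1, the $Y$-terms on $A$ have at most $W=(2N+1)^{O(\Lambda)}$ vectors, where $W$ does not depend on $A$ or $Y$.

Now take a term computable on $A$ with $e\le d$ square roots. Order its subterms of the form $\sqrt f$ so that inner ones come first. Let $y_1,\dots,y_e$ be their vectors, extended by zero outside $A$.

The argument of the $i$th root is a $(y_1,\dots,y_{i-1})$-term on $A$. So there are at most $W$ choices for $y_i$ once the earlier vectors are given. The whole term is a $(y_1,\dots,y_e)$-term. Consequently $V_d(N)\le(d+1)W^{d+1}$. □

For enumeration we use Theorem 1 of [1]. Fix a signature and a weight function in the sense of [1], for instance the depth or the number of symbols. Given a finite partial algebra $\mathcal K$, one example and a bound $l\ge2$, that theorem lists without repetition all terms of weight at most $l$ that satisfy the example. The setup time is $O(|\mathcal K|\log l)$, where $|\mathcal K|$ is the size of the operation tables. A term $t$ of size $|t|$ is output in time $O(|t|\log l)$.

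**Theorem 8.** *Fix $k$, $d$ and a weight function. Given $N$, a nonempty set $Q$ of examples and $l\ge2$, one can list without repetition all terms that satisfy $Q$, have weight at most $l$ and contain at most $d$ square roots. The setup time is*

$$(|Q|+\log l)\cdot\exp\bigl(O(\Lambda\log N)\bigr),$$

*and each term $t$ is output in time $O(|t|\log l)$.*

*Proof.* To a term computable on the inputs of $Q$ assign the pair formed by its vector and its number of roots. Keep only the pairs whose second component is at most $d$. The operations act on these pairs and make them a partial algebra with at most $(d+1)V_d(N)$ elements. If several variables have the same vector, we give each its own copy of the element.

Generate this algebra from the variables and constants, trying each operation once on each choice of arguments. By Theorem 7 this takes time $|Q|\exp(O(\Lambda\log N))$. The required terms are those whose value has the outputs of $Q$ as its first component. There are $O(1)$ such values, and we apply the cited theorem to each. □

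The domain also takes over the role of Occam's razor. Call a term *wrong* on an example if it is computable at the input and gives a different output. Being undefined is not counted as being wrong. This is necessary, since a factor such as $(x-c)/(x-c)$ can make a term undefined at an unseen input.

**Theorem 9.** *Let $k$ and $d$ be fixed.*

*(a) Suppose that $Q$ is satisfied by a root-free term. Then $Q$ has a subset of $O(\Lambda)$ examples such that no root-free term satisfying the subset is wrong on an example of $Q$.*

*(b) Suppose that examples satisfied by one root-free term arrive in any order. A learner that always holds a root-free term satisfying the previous examples is wrong $O(\Lambda)$ times.*

*(c) Let examples be drawn independently from any distribution, and let $0<\varepsilon,\delta<1$. A sample of size $O((\Lambda\log N+\log(1/\delta))/\varepsilon)$ has the following property with probability at least $1-\delta$. Every term with at most $d$ square roots that satisfies the sample is wrong on a new example with probability at most $\varepsilon$.*

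*Proof.* For (a), take a longest chain, with $Y$ empty, among the inputs of $Q$. A term satisfying the examples of the chain and wrong on another example would extend it. For (b), the inputs on which the learner is wrong form a chain. In both cases Theorem 1 applies.

For (c) we use the usual argument with a second sample. Put $V=V_d(N)$ and $j=\lceil\log_2(V/\delta)\rceil$. Let $\pi$ be the probability that the property fails for a sample of size $n\ge2j/\varepsilon$.

Draw $j$ more examples. With probability at least $\pi\varepsilon^j$, some term with at most $d$ roots is computable on all $n+j$ inputs and is wrong exactly on the last $j$ examples. On the other hand, for any $n+j$ examples, the terms of this kind computable on all their inputs give at most $V$ sets of wrong positions. The distribution is invariant under permutations of the examples, so

$$\pi\varepsilon^j\le V\Big/\binom{n+j}{j}\le V(j/n)^j .$$

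Thus $\pi\le V2^{-j}\le\delta$, and Theorem 7 completes the proof. □

## 5 Limits of the estimates

**Theorem 10.** *Every function $\{0,\dots,g-1\}^k\to\mathcal D$ is the vector of*

*(a) a root-free term, if $g2^g\le N$;*

*(b) a term with square roots, if $g\ge2$ and $g^2\le N$.*

*Proof.* It suffices to compute on $\{0,\dots,g-1\}$ the indicator of each point $c$. Products of these give the indicators of the points of the grid. In a linear combination of the latter, at most one summand is nonzero at each point, so no value leaves $\mathcal D$.

For (a) the indicator is

$$\binom xc\binom{g-1-x}{g-1-c}.$$

Compute each factor by the rule $\binom y{i+1}=\binom yi(y-i)/(i+1)$. All divisions are exact, and all values are bounded by $g2^g$.

For (b) write $|y|$ for $\sqrt{y*y}$. The indicator is

$$\bigl(|x-c-1|+|x-c+1|-2|x-c|\bigr)/2,$$

and all values are bounded by $g^2$. □

In case (a) we can take $g=(1-o(1))\log_2N$. Any ordering of the grid is then a chain of length $g^k$, and $V_0(N)\ge(2N+1)^{g^k}$. With Theorems 1 and 7 this shows that, for fixed $k$ and $d$, the longest chain for root-free terms has length $(\log N)^{k+o(1)}$, and

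$$V_d(N)=\exp\bigl((\log N)^{k+1+o(1)}\bigr).$$

In case (b) we can take $g=\lfloor\sqrt N\rfloor$. For any set of inputs in this grid the whole direct power of $\mathcal D$ is reachable, and it can have $\exp(\Omega(N^{k/2}\log N))$ elements. The authors of [1] suggested giving the square root a high weight because it is unlikely to occur more than once. Our results give a second reason to do so. In this signature, a fixed limit on that one symbol is enough to reduce the graph from exponential to quasi-polynomial size in $N$.

Theorem 9(b), unlike Theorem 7, fails already with one square root. Let the target be $0$ and let the inputs be $0,1,\dots,\lfloor\sqrt N\rfloor-1$. The term $|x-c+1|+(x-c+1)$ satisfies all examples before $c$ and is wrong at $c$.

The estimates are asymptotic, and their constants are too large to predict the graph sizes on the small intervals used in [1]. We do not know whether the powers of $\log\log N$ can be removed.
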